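# Anything Goes in Active Learning with a Misspecified Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what long-run behavior an optimizing Bayesian agent can display when his prior is misspecified. The agent repeatedly takes one of at least three actions and observes its payoff with Gaussian noise. Only his prior over mean payoffs is free, and it is held fixed as the true payoffs and his discount factor vary. We show that with a finite prior the limit action, and whether beliefs converge at all, can depend on payoffs and patience in an almost arbitrary way. For general priors we characterize exactly which actions can recurrently dominate play while the others die out. The only restrictions are a topological condition, which holds for every learning algorithm, and the requirement that some action survive. For example, there is a prior under which the agent learns the best action if his discount factor is rational, and swings forever among all actions if it is irrational.

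## 1 Introduction

An agent who does not know the payoffs of his actions learns about them by acting. If his prior rules out the truth, he may settle on a poor action or never settle at all. A large literature uses this to explain persistent mistakes. A typical application posits a misspecified prior and derives how long-run behavior varies with the environment. This leaves open how much of the conclusion comes from Bayesian optimization and how much from the choice of prior.

Fudenberg, Romanyuk and Strack (2017), henceforth FRS, characterized long-run behavior for priors on two payoff functions, and discovered that it depends on patience. In their leading example there is a critical discount rate. An impatient agent stops experimenting and his beliefs converge, while a patient agent experiments forever. It is natural to ask which regularities of this kind survive with richer priors. Does patience work against convergence? Does an action become more likely to prevail when its payoff rises? Is there any limit behavior that a learning algorithm can display and a Bayesian cannot?

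We answer these questions for behavior in which each action either recurrently dominates play or dies out. Call a true payoff function together with a discount factor an *environment*. Theorem 1 takes disjoint closed sets of environments and assigns to each either a limit action or non-convergence. It shows that a single finite prior produces all of these outcomes with probability close to one. Theorem 2 is exact. A prior can make each action $a$ recurrently dominant on a set $E_a$ of environments, and asymptotically absent elsewhere, with probability one, if and only if the sets $E_a$ are $G_\delta$ and cover all environments. The same conditions are necessary for arbitrary learning algorithms. Within this class of long-run behavior, then, Bayesian optimization has no implications of its own.

The model leaves little room for such a result. The agent's utility is his payoff, and he observes nothing else. He knows the noise distribution and correctly believes that payoffs are stationary, so his posterior depends only on how often he has used each action and how much it has paid. The discount factor does not enter Bayes' rule. One prior must serve a continuum of environments, and the conclusions must hold for every optimal strategy, so nothing can be encoded in tie-breaking.

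Work on misspecified learning has mostly taken the prior as given. Berk (1966) treats exogenous data, and Nyarko (1991) shows that beliefs can cycle when the data are endogenous. Esponda and Pouzo (2016) introduce Berk-Nash equilibrium, and Fudenberg, Lanzani and Strack (2021) study which equilibria can be limit points. Esponda, Pouzo and Yamamoto (2021) describe action frequencies by a differential inclusion. Heidhues, Kőszegi and Strack (2021) and Frick, Iijima and Ishii (2023) give conditions for convergence, and Dai, Chen and Qian (2026) classify outcomes under posterior sampling. We study the inverse problem of which maps from environments to outcomes some prior can produce. Our results contrast with those of Fudenberg and He (2026), who show that under regular full-support priors patience brings payoffs uniformly close to the optimum.

In spirit our theorems are closest to those of Debreu (1974) on excess demand, Boldrin and Montrucchio (1986) on optimal growth, and Shmaya and Yariv (2016) on updating when the subject's conjecture about the experiment is unrestricted. Here the agent understands the experiment. The topological condition comes from the theory of hypothesis testing with finitely many errors (Cover (1973), Dembo and Peres (1994)).

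The proof borrows three ideas. The inductive construction of a prior whose posterior passes through a prescribed sequence of wrong states goes back to Freedman (1963). The use of counts as the registers of a machine appears in Gamarnik's (2002) work on constrained random walks. The device that measures the agent's patience is the three-action example of FRS.

## 2 The Model

At each date $t=0,1,\dots$ the agent takes an action $a_t$ from a finite set $A$ with $K=|A|\ge3$. He receives and observes the payoff

$$\pi_t=\mu(a_t)+\sigma\xi_t ,$$

where the $\xi_t$ are independent standard normal variables and $\sigma>0$ is known. This is the Brownian model of FRS with constant volatility, when actions are held fixed over periods of some positive length. The length is arbitrary.

A *state* is a payoff function $\theta\in\mathbb R^A$. The agent believes that the true function $\mu$ was drawn from a prior $p_0$ with finite mean, and we write $p_t$ for his posterior after $t$ observations. A strategy maps histories to possibly random actions. The agent evaluates it by the subjective expectation of $(1-\beta)\sum_t\beta^t\pi_t$.

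Let $v(p,a)$ be the supremum of this expectation at belief $p$ over strategies that start with $a$, and let $v(p)=\max_a v(p,a)$. Action $a$ is *$\delta$-optimal* at $p$ if $v(p,a)\ge v(p)-\delta$. A strategy is *optimal* if it takes a $0$-optimal action after almost every history. The case $\beta=0$ is the myopic agent.

Fix bounds $\underline\mu<\overline\mu$ and $\bar\beta\in(0,1)$. An *environment* is a pair

$$\omega=(\mu,\beta)\in\Omega=[\underline\mu,\overline\mu]^A\times[0,\bar\beta].$$

Probabilities are objective unless we say otherwise. Let $N_a(t)$ be the number of times $a$ is used before date $t$, which we call its *count*. Its *frequency* is $f_t(a)=N_a(t)/t$.

## 3 Illustrative Example: A Seller with Three Prices

A seller chooses among three prices and observes his profit. In the version studied by FRS he entertains two profit functions. Each recommends an extreme price, and the profits at that price favor the other function. The middle price is uninformative. An impatient seller eventually stops at the middle price, while a patient one alternates between the extremes.

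With richer priors, the effect of patience need not be monotone or even continuous anywhere.

**Claim 1.**

*i) Let $\beta_1<\dots<\beta_n$ lie in $[0,\bar\beta]$ and let $\varepsilon>0$. There is a finite prior such that, for every true profit function, beliefs and prices converge with probability at least $1-\varepsilon$ at $\beta_1,\beta_3,\dots$, and fail to converge with probability at least $1-\varepsilon$ at $\beta_2,\beta_4,\dots$*

*ii) There is a prior such that, for every true profit function, almost surely the seller charges a most profitable price with limiting frequency one if $\beta\le\bar\beta/2$, and a least profitable price with limiting frequency one if $\beta>\bar\beta/2$.*

*iii) There is a prior such that, for every true profit function, almost surely the seller charges a most profitable price with limiting frequency one if $\beta$ is rational, and every price satisfies $\limsup_t f_t(a)=1$ if $\beta$ is irrational.*

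We derive the claim from the general results in Section 6.

## 4 The Dynamics of Beliefs and Choices

### 4.1 Evolution of Beliefs

The priors we construct have countable support. We describe them by *weights* $w(\theta)$, with $p_0(\theta)\propto e^{w(\theta)/\sigma^2}$. Let $S_a$ be the total payoff received from $a$ so far, and put $\ell_a(u)=uS_a-u^2N_a/2$. By Bayes' rule,

$$p_t(\theta)\propto\exp\Big(\sigma^{-2}\Big[w(\theta)+\sum_a\ell_a(\theta(a))\Big]\Big).\tag{4.1}$$

The term in square brackets is the *score* of $\theta$.

### 4.2 Fit and Kullback-Leibler Divergence

One use of $a$ adds to $\ell_a(u)$ an expected amount

$$e_a(u)=\mu(a)u-u^2/2=\mu(a)^2/2-(u-\mu(a))^2/2 .$$

We say that $u$ *fits better than $u'$ by* $e_a(u)-e_a(u')$. This is $\sigma^2$ times the difference between their Kullback-Leibler divergences from the truth.

We may draw the noise in advance, letting $\xi_{a,n}$ be the noise in the $n$th use of $a$. The variable

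$$Z=\sup_{a,\;n\ge0}\big(\sigma|\xi_{a,1}+\dots+\xi_{a,n}|-n^{2/3}\big)$$

is almost surely finite, and it does not depend on the environment or the strategy. At every date,

$$|\ell_a(u)-N_ae_a(u)|\le|u|\,(N_a^{2/3}+Z).\tag{4.2}$$

Suppose that $u$ and $u'$ lie in a bounded set and that $u$ fits better by at least $\gamma>0$. Then on the event $Z\le z$,

$$\gamma N_a/2-C\le\ell_a(u)-\ell_a(u')\le C(N_a+1),\tag{4.3}$$

where $C$ depends only on $\gamma$, $z$ and the bounds.

### 4.3 Optimal Actions

We do not need to solve the agent's problem. Three of its properties suffice.

**Lemma 1.** *Consider beliefs on a fixed bounded set of states. The following hold uniformly in $\beta\le\bar\beta$.*

*i) The function $v(\cdot,a)$ is convex. It changes by $O(\varepsilon)$ if the belief changes by $\varepsilon$ in total variation, or if every state is moved by at most $\varepsilon$.*

*ii) For each $m>0$ there is $q>0$ such that, if $a$ pays at least $m$ more than every other action with subjective probability at least $1-q$, then $a$ is the only $q$-optimal action.*

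*iii) For each $m>0$ there is $q>0$ such that, if $\theta(b)=u$ with subjective probability at least $1-q$ and $v(p)\ge u+m$, then $b$ is not $q$-optimal.*

*Proof.* The value $v(p,a)$ is a supremum of integrals against $p$ of uniformly bounded functions of the state. This gives convexity and the first bound. Moving a state by $\varepsilon$ changes the law of the first $t$ periods by at most $\varepsilon\sqrt t/\sigma$ in total variation, by Pinsker's inequality. Discounting gives the second bound.

For (ii), suppose first that the probability is one. Repeating $a$ then earns the full-information value, and starting with another action loses at least $(1-\bar\beta)m$. For (iii), if $\theta(b)=u$ is certain then $v(p,b)=(1-\beta)u+\beta v(p)\le v(p)-(1-\bar\beta)(v(p)-u)$. In both cases the general statement follows by conditioning on the likely event and using (i). □

## 5 Long-Run Behavior: Characterization

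We begin with finite priors and the notion of convergence used by FRS.

**Theorem 1.** *Let $\Omega_a$, $a\in A$, and $\Omega_\infty$ be pairwise disjoint closed subsets of $\Omega$, and let $\varepsilon>0$. There is a prior with finite support such that, for every environment $\omega$ and every optimal strategy, with probability at least $1-\varepsilon$:*

1. *if $\omega\in\Omega_a$, beliefs converge and $a_t=a$ for all large $t$;*
2. *if $\omega\in\Omega_\infty$, neither beliefs nor actions converge.*

By inner regularity, any Borel assignment of these outcomes to environments can therefore be matched outside a set of arbitrarily small measure.

With infinitely many states we can remove both the error probability and the gaps between the sets. Say that a prior *generates* a family $(E_a)_{a\in A}$ of subsets of $\Omega$ if, for every environment, every optimal strategy and every $a$, almost surely

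$$\limsup_{t\to\infty}f_t(a)=1\ \text{ if }\omega\in E_a,\qquad \lim_{t\to\infty}f_t(a)=0\ \text{ if }\omega\notin E_a.\tag{5.1}$$

If $\omega$ lies in exactly one of the sets, frequencies converge to that action. If it lies in several, play swings among them forever. Recall that a $G_\delta$ set is a countable intersection of open sets, and an $F_\sigma$ set is a countable union of closed sets.

**Theorem 2.** *A family $(E_a)_{a\in A}$ is generated by some prior if and only if the sets $E_a$ are $G_\delta$ and their union is $\Omega$. In that case the prior can be concentrated on a bounded countable set of states, all of whose coordinates are bounded away from $[\underline\mu,\overline\mu]$.*

Call $\varphi:\Omega\to A$ the *long-run rule* of a prior if $f_t(\varphi(\omega))\to1$ almost surely, for every environment and every optimal strategy.

**Corollary 1.** *A map $\varphi:\Omega\to A$ is the long-run rule of some prior if and only if each $\varphi^{-1}(a)$ is $F_\sigma$.*

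*Proof.* A prior has long-run rule $\varphi$ exactly when it generates $(\varphi^{-1}(a))_a$. The cells of a finite partition are all $G_\delta$ exactly when they are all $F_\sigma$. □

The theorems are proved in the appendix. The construction has three ingredients.

The first is a clock. Most of the time one action, the *leader*, has been used far more than all the others together. The relevant states overestimate its payoff by different amounts, and the more accurate ones have much less prior weight. As the agent uses the leader, his posterior descends through these states at predictable times. Each state can say what we like about the other actions, because there are too few observations of them to disturb the descent. So we can present the agent with any sequence of small experimentation problems, in which the leader serves as a safe action.

The second is computation. Each small problem induces either a short or a long spell of experimentation, depending on whether one coordinate of the environment exceeds a threshold. For the discount factor we use the FRS example, in which only a patient agent keeps experimenting. The outcome is recorded in the counts. Counts affect likelihoods, so later problems can read them and form Boolean combinations. Negation uses two actions besides the leader.

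The third is a change of leader. After a long enough spell of experimentation, the best fit is a state that is about equally accurate for all actions. This state slightly favors a designated action, which then becomes the leader.

## 6 Examples

### 6.1 A Seller with Three Prices

*Proof of Claim 1.* For (i), apply Theorem 1 with one set $\Omega_a$ consisting of the environments whose discount factor has an odd index, and with $\Omega_\infty$ consisting of those with an even index.

For the other parts, break ties among prices in a fixed order. The set $D_a$ of environments in which $a$ is the selected best price is a finite Boolean combination of closed sets, so it is both $F_\sigma$ and $G_\delta$. The same holds for the worst price, and (ii) follows from Corollary 1. For (iii), apply Theorem 2 to $E_a=D_a\cup\{\omega:\beta\text{ is irrational}\}$. □

### 6.2 Arbitrary Learning Algorithms

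**Corollary 2.** *Take any strategy, Bayesian or not. Suppose that for every $\mu\in[\underline\mu,\overline\mu]^A$ and every $a$, either $\limsup_t f_t(a)=1$ almost surely or $f_t(a)\to0$ almost surely. Then there is a prior under which the same alternatives hold for every $\mu$, every $\beta\le\bar\beta$ and every optimal strategy.*

*Proof.* The second alternative holds if and only if there is $T$ such that $\mathbb E_\mu[\max_{T\le t\le T'}f_t(a)]\le1/2$ for all $T'\ge T$. These expectations are continuous in $\mu$, so the first alternative holds on a $G_\delta$ set. These sets cover the cube because frequencies sum to one. Now apply Theorem 2. □

### 6.3 Correctly Specified Priors

Misspecification is essential to these results. The next proposition is a form of the incomplete learning argument of Rothschild (1974); see also Banihashem *et al.* (2023).

**Proposition 1.** *Suppose that $p_0$ gives positive probability to every subset of $[\underline\mu,\overline\mu]^A$ of positive Lebesgue measure. If $p_0$ has a long-run rule $\varphi$, then for each $\beta$ the map $\varphi(\cdot,\beta)$ is constant almost everywhere.*

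Thus a correctly specified agent can have a deterministic long-run rule only if that rule essentially ignores the payoffs. A misspecified agent can have any rule that a learning algorithm can have.

## 7 Conclusion

Comparative statics for the limit action of a misspecified learner, whether in payoffs or in patience, must come from restrictions on the prior. Finite support does not suffice, nor does a correct model of the noise. Our priors are highly skewed and take very long to do their work, so the results identify a need for assumptions and do not describe typical behavior.

We have not treated two actions or continuous revision of actions. Nor have we characterized the maps from environments to mixed limiting frequencies.

## Appendix

## A Proofs

### A.1 Normalization

Put

$$\eta=(1-\bar\beta)/10,\qquad H=2+3\eta,\qquad M=6/(1-\bar\beta).$$

An increasing affine change of payoff units does not affect behavior, so we assume $[\underline\mu,\overline\mu]=[-1-\eta,-1]$. Call a number *near* if it lies in $(0,\eta/2]$, and *far* if it lies in $[-M-1,-H]\cup[10\eta,H]$. Every coordinate of every state in our priors will be near or far, and hence at distance at least one from all possible true payoffs.

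Comparing distances to $\mu(a)$ gives three facts, uniformly in $\mu$.

- **(F1)** Every near value fits better than every far value by at least $\kappa=\eta/2$.
- **(F2)** For $h\in[10\eta,H]$, each value in the list $-H,\ h,\ -M,\ -M-1$ fits better than the next by at least a positive constant.
- **(F3)** If $0\le u<u'$, then $u$ fits better than $u'$ by at least $u'-u$.

No constant below depends on the environment or the strategy. Bounds and targets for counts are integers.

### A.2 Testing the Environment

Fix an action $a$, the *leader*, and call the others *side actions*. In this subsection the leader is known to pay zero.

An *instruction* consists of a finite list of weighted states, a *threshold* $y\in[-2,-1]$, a *tolerance* $\delta\in(0,1/2)$, and a *duration* $n$. Each listed state has $\theta(a)=0$ and far values elsewhere. One of them, the *frame*, has weight zero and is negative at all side actions. For $\lambda\in[0,1]$, let $p_t^\lambda$ be the belief on the list obtained from (4.1) by multiplying the terms for all states other than the frame by $\lambda$.

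An interval of dates *executes* the instruction if there are numbers $\lambda_t\in[0,1]$ with the following properties.

- **(E1)** Each $a_t$ is $\delta$-optimal at $p_t^{\lambda_t}$, and $\lambda_{t+1}=\lambda_t$ whenever $a_t\ne a$.
- **(E2)** The leader is used at the last date.
- **(E3)** If $\mu(a)\ge y+\delta$, then $\lambda_t\ge1/2$ on at least $n$ dates. If $\mu(a)\le y-\delta$, only the leader is used.

Unless stated otherwise $y=-2$, so that the first case of (E3) applies.

We use five types of instruction. In the table $b$ and $b'$ are side actions, $S$ is a set of side actions containing $b$, and side coordinates that are not shown equal $-M$.

| Type | Frame | Other states |
|---|---|---|
| Push | $\theta(b)=-H$ | *on*: $\theta(b)=H$ |
| Compare | $\theta(b)=-H$ | *on*: $\theta(b)=H$; *off*: $\theta(b)=2x-H$ |
| Negate | $(\theta(b),\theta(b'))=(-H,-M)$ | *on*: $(H,-M-1)$ |
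| Amplify | $\theta=-M-1$ on $S$ | *on*: $\theta(b)=H$; *stop*: $\theta(b)=-H$ |
| Alternate | $(\theta(b),\theta(b'))=(-H,-H)$ | $(h,-H)$ and $(-H,h)$ |

Here $x\in[-1-\eta,-1]$ and $h\in[10\eta,H]$.

The leader guarantees $v\ge0$. An action that pays at most $-M$ in all listed states has value at most $-(1-\beta)M+\beta H<-1$, so it is never used. Take $q<1/2$ from Lemma 1 for $m=10\eta$, and let all tolerances be at most $q$. Then:

- **(R1)** In the first four types, $b$ is used if *on* has probability at least $1-q$, and the leader is used if *on* has probability at most $q$.
- **(R2)** In Alternate, each of $b$ and $b'$ is not used when the state in which it pays $h$ has probability at most $q$.

Fix $L$ large enough for the following two statements about a state other than the frame. If its score leads all others by $L$ and $\lambda\ge1/2$, its probability is at least $1-q$. If it trails some state by $L$, its probability is at most $q$.

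Each listed state that is positive at a side action is outperformed there by the frame or by *stop*, which also fits at least as well elsewhere. By (4.3), (R1) and (R2), given $z$ every instruction therefore has a *cap*: when $Z\le z$ and (E1) holds, a side action whose count has reached the cap is not used.

A *program* is a finite list of instructions. It is executed on given successive intervals if each interval executes its instruction and only the leader is used between them. Given $z$, a statement about a program holds *up to $\varepsilon$* if, for every environment, strategy and choice of deterministic intervals, the following event has probability at most $\varepsilon$: $Z\le z$, the program is executed, and the statement fails.

Write $N_S=\sum_{b'\in S}N_{b'}$. The next lemma turns any value of $N_S$ into one of two widely separated outcomes.

**Lemma 2.** *For all $z,B,\varepsilon$ there is $B'\ge B$ such that, for every target $Q$, some Amplify instruction with tolerance $q$ has these properties up to $\varepsilon$:*

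*i) If $N_S\le B$ at the start, no side action is used.*

*ii) Whatever the initial counts, at the end either $N_S\le B'$ or $N_b\ge Q$.*

*Proof.* Using (F2) and (4.3), choose the weight of *on* so that it trails the frame by $L$ whenever $N_S\le B$. This gives (i). Choose $B_1\ge B$ so that *on* leads the frame by $L$ whenever $N_S\ge B_1$. Given $Q$, take duration $Q$, and choose the weight of *stop* so that it trails *on* by $L$ whenever $N_b\le Q$.

Suppose that $N_b<Q$ at the end. Then $N_S<B_1$ at the start, since otherwise $b$ would be used on all $Q$ dates with $\lambda_t\ge1/2$. It remains to bound the number of uses of $b$.

The $i$th use of $b$ raises the score of *on* relative to the frame by at least $\gamma+(H+M+1)\sigma\xi_{b,i}$, for a constant $\gamma>0$. Call draw $i$ a *launch* if all partial sums of these lower bounds that start at $i$ are at least $L+\sigma^2\log(1/q)$. Launches form a stationary ergodic sequence of events of positive probability. The draws that are unused at the start of the interval are again independent standard normals. So there is $k$, independent of $Q$, such that with probability at least $1-\varepsilon$ one of the next $k$ draws is a launch.

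Whenever $b$ is used, the odds of *on* against the frame are at least $q$, by (R1). Using $b$ does not change $\lambda_t$. After a launch these odds therefore stay above $e^{L/\sigma^2}$, and $b$ is used at every remaining date. This contradicts (E2). Hence $b$ is used fewer than $k$ times, and $B'=B_1+k$ works. □

Call a pair $(\Omega^0,\Omega^1)$ of subsets of $\Omega$ *testable* if for all $z,B,\varepsilon$ there is $B'\ge B$ such that, for every target $Q$, some program has the following property up to $\varepsilon$. Provided that all side counts start at most $B$,

- all side counts end at most $B'$ if $\omega\in\Omega^0$, and
- some side count ends at least $Q$ if $\omega\in\Omega^1$.

It is important that $B'$ does not depend on $Q$.

**Lemma 3.** *Every pair of disjoint closed subsets of $\Omega$ is testable.*

*Proof.* Steps 1 and 2 treat pairs in which one coordinate of $\omega$ is at most $x-\gamma$ on $\Omega^0$ and at least $x+\gamma$ on $\Omega^1$, where $\gamma>0$ and $x$ is interior to the range of that coordinate.

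*Step 1: payoffs.* For $\mu(a)$, use Push with threshold $x$, tolerance at most $\gamma$ and duration $Q$. Choose the weight so that *on* leads by $L$ whenever $N_b\le Q$. By (E3) we can take $B'=B$.

For $\mu(b)$ with $b\ne a$, use Compare with duration $Q$. The value $H$ fits better than $2x-H$ by $2(H-x)(\mu(b)-x)$. By (4.3), we can fix the difference between the weights of *on* and *off* so that on $\Omega^1$ the state *on* always leads *off* by $L$. On $\Omega^0$ it then trails *off* by $L$ once $N_b$ reaches some $B'\ge B$, after which $b$ is not used. Given $Q$, raise both weights equally until *on* leads the frame by $L$ whenever $N_b\le Q$.

*Step 2: the discount factor.* We use Alternate, with equal weights on the two states other than the frame. First consider beliefs on these two states alone, described by the probability $p$ of $(h,-H)$.

Let $W_\beta(p)$ be the value when only $b$ and $b'$ are available. It is convex and symmetric, so it is smallest at $1/2$. The two actions provide equivalent experiments, so myopic choice between them is optimal. With $D=(h+H)/2$ and $\Phi$ the standard normal distribution function,

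$$W_\beta(1/2)=\frac{h-H}2+D(1-\beta)\sum_{t\ge0}\beta^t\big[2\Phi(D\sqrt t/\sigma)-1\big].$$

This expression is continuous in $h$, strictly increasing in $\beta$, and at most $(h-H)/2+\beta D$. At $\beta=x$ it is positive for $h=H$ and negative for $h=10\eta=1-\bar\beta$. Choose $h$ so that $W_x(1/2)=0$. Then there is $m>0$ such that $W_\beta(1/2)\ge m$ on $\Omega^1$ and $W_\beta(1/2)\le-m$ on $\Omega^0$.

Suppose that $\omega\in\Omega^1$. Given $Q$, choose the common weight so large that $v(p_t^\lambda)\ge m/2$ whenever $\lambda\ge1/2$ and $N_b,N_{b'}\le Q$. By Lemma 1(iii), for small tolerance the leader is not used at these dates. Duration $2Q$ then brings one of the two counts to $Q$.

Suppose that $\omega\in\Omega^0$. On two-state beliefs let $G(p)=\max\{v(p,b),v(p,b')\}$, so that $v=\max\{G,0\}$. The function $G$ is convex and symmetric. Hence $v\le G+r$, where $r=\max\{0,-G(1/2)\}$. Now $G$ is the image of $v$ under the Bellman operator whose fixed point is $W_\beta$. Iterating gives $v\le W_\beta+r/(1-\beta)$. Since $v(1/2)\ge0$, it follows that $G(1/2)\le-(1-\bar\beta)m$.

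Let $R$ be the score of $(h,-H)$ minus that of $(-H,h)$. By Lemma 1(i), there is $\rho>0$ such that $G$ is negative and bounded away from zero when $|R|\le\rho$. At the frame, $b$ and $b'$ have value $-(1-\beta)H$. By convexity, their values are bounded away from zero from below zero at all mixtures of these beliefs. So for small tolerance, and for every $\lambda$ and every common weight:

- neither action is used when $|R|\le\rho$;
- by (R2), $b'$ is not used when $R\ge L_1$, and $b$ is not used when $R\le-L_1$, for any $L_1\ge L$.

A use of $b$ changes $R$ by a normal variable with fixed variance and bounded mean, and by (F2) the mean is below a negative constant. A use of $b'$ does the reverse. For large $L_1>\rho$, a permitted use from $|R|\ge L_1$ therefore lowers $|R|$ in expectation by at least a positive constant. A use from $|R|<L_1$ raises $|R|$ by a bounded expected amount, and lands in $[-\rho,\rho]$ with probability bounded away from zero.

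For large $C$, every permitted use thus lowers $|R|+C\,\mathbf 1\{|R|>\rho\}$ in expectation by at least a positive constant. Stop the process at the first violation of the two rules above. By optional stopping, the expected number of uses is at most a constant times $1+|R|$, evaluated at the start. The initial $|R|$ is bounded in terms of $B$ and $z$. Markov's inequality gives a bound $B'$ that does not depend on $Q$.

*Step 3: disjunction.* Suppose that $(\Omega^0,\Omega^1)$ and $(\hat\Omega^0,\hat\Omega^1)$ are testable. We show that $(\Omega^0\cap\hat\Omega^0,\ \Omega^1\cup\hat\Omega^1)$ is testable. Here and below, $\varepsilon$ is divided among the parts of the program.

Let $B_1$ be the bound supplied by the first test. Let $B_2$ be the bound supplied by Lemma 2 for initial bound $KB_1$, with $S$ the set of all side actions. Run the first test with target $B_2+1$, then this amplifier with target $Q$, and then the second test with initial bound $B_2$ and target $Q$.

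After the amplifier, either some count has reached $Q$, or all are at most $B_2$ and the second test applies. The former holds on $\Omega^1$ and the latter on $\Omega^0$. Since counts never fall, the bound supplied by the second test works.

*Step 4: negation.* Suppose that $(\Omega^0,\Omega^1)$ is testable. We show that $(\Omega^1,\Omega^0)$ is testable. Fix two side actions $b$ and $b'$, and define $B_1$ and $B_2$ as in Step 3.

Using the caps, let $Q_1\ge B_1$ bound all side counts after the given test is run with target $B_2+1$. Let $B_3$ be supplied by Lemma 2 for $S=\{b\}$ and initial bound $Q_1$. Take a Negate instruction of duration $B_3+1$ in which *on* leads by $L$ whenever $N_{b'}\le B_1$ and $N_b\le B_3$. By (4.3) there is $Q_2$ such that *on* trails by $L$ whenever $N_{b'}\ge Q_2$. The program is:

1. the given test, with target $B_2+1$;
2. the amplifier for all side actions, raising $b'$ with target $Q_2$;
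3. Negate;
4. the amplifier for $\{b\}$, with target $Q$.

On $\Omega^0$, part 2 uses no side action, part 3 raises $N_b$ above $B_3$, and part 4 raises it to $Q$. On $\Omega^1$, part 2 ends with $N_{b'}\ge Q_2$ and $N_b\le Q_1$, so parts 3 and 4 use no side action. The counts are then bounded by $Q_1$ and the cap of part 2, which do not depend on $Q$.

*Step 5: closed sets.* A pair with $\Omega^1=\varnothing$ is tested by the empty program, and Step 4 then covers $\Omega^0=\varnothing$. So all coordinate thresholds are testable in both directions. Steps 3 and 4 also give the conjunction $(\Omega^0\cup\hat\Omega^0,\ \Omega^1\cap\hat\Omega^1)$. Hence for every $\omega^\circ$ and $\gamma>0$ the pair

$$\big(\{\|\omega-\omega^\circ\|_\infty\ge3\gamma\},\ \{\|\omega-\omega^\circ\|_\infty\le\gamma\}\big)$$

is testable. Given nonempty disjoint closed sets, let $3\gamma$ be their distance. Cover $\Omega^1$ by finitely many balls of radius $\gamma$ with centers in $\Omega^1$, and apply Step 3. □

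### A.3 Embedding Programs in a Prior

We build the prior in steps $j=1,2,\dots$, each of which adds finitely many states. Step $j$ has a *level* $c_j>0$, with $c_1\le\eta/4$ and $c_j\le c_{j-1}/20$. For $j\ge2$ it also has a time $T_j$. Put $w_1=0$ and

$$d_j=c_{j-1}-c_j,\qquad g_j=(c_{j-1}+c_j)/2,\qquad w_j=w_{j-1}-d_jT_j .$$

Step $j$ always contains *rung $j$*, which has one *$a$-state* for each action $a$. This state has weight $w_j$, value $c_j$ at $a$, and negative far values elsewhere, equal to $-M$ by default. The step may also contain one of the following.

- A *gate* carries an instruction with some leader $a$. The $a$-states of rungs $j-1$ and $j$ then agree with its frame at the side actions. The gate consists of the listed states, with $\theta(a)$ changed to $g_j$ and with weights increased by
$$\hat w_j=w_{j-1}-\frac{d_jT_j}2-\frac{d_j^2T_j}{8(g_j-y)} .$$
- A *switch to $b$* is a state with value $3c_j/2$ at $b$, value $c_j$ elsewhere, and weight $w_j-P$ for some penalty $P$. A step may have two switches, to different actions.

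For a gate define

$$\lambda_t=\frac{e^{(\hat w_j+\ell_a(g_j))/\sigma^2}}{e^{(\hat w_j+\ell_a(g_j))/\sigma^2}+\sum_{i\in\{j-1,j\}}e^{(w_i+\ell_a(c_i))/\sigma^2}} .$$

It changes only when $a$ is used. If we condition the posterior on the gate and the two $a$-states, and replace $\theta(a)$ by zero, we obtain exactly $p_t^{\lambda_t}$.

Let $\tau_j=\lceil\sqrt{T_j}\,\rceil$. *Window $j$* consists of the dates $\tau_j\le t<\tau_{j+1}$, and is unbounded if step $j$ is the last. Say that $a$ *leads within $B$* if all other counts are at most $B$. Given a number $\varepsilon_j>0$, call a set of states *negligible* if its total posterior odds against some single state are at most $\varepsilon_j$. Adding later steps preserves this property.

**Lemma 4.** *Fix $z,\bar B,\varepsilon_j$, all earlier steps, and all of step $j$ except $T_j$. If $T_j$ is large enough, the following hold on $Z\le z$ in every environment.*

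*i) Step $j$ is negligible at all dates $t<\tau_j$.*

*At dates $t\ge\tau_j$ at which $a$ leads within $\bar B$:*

*ii) Steps $1,\dots,j$ are negligible apart from the $a$-states of rungs $j-1$ and $j$, a gate at step $j$ with leader $a$, and switches at steps $j-1$ and $j$ to actions other than $a$.*

*iii) Step $j$ is negligible if $t\le T_j/4$.*

*iv) A gate at step $j$ with leader $a$ is negligible if $t\ge2T_j$ or $\mu(a)\le y-\delta$. If $\mu(a)\ge y+\delta$, then $\lambda_t\ge1/2$ at the $n$ dates nearest to $T_j/(g_j-\mu(a))$.*

*Proof.* Drop the subscript $j$ from $d$, $g$ and $T$. Error terms below do not depend on $T$. States of step $j$ have weight at most $-dT/2+O(1)$. Before $\tau_j$ all log-likelihoods are $O(\sqrt T)$, which gives (i).

When $a$ leads within $\bar B$, (4.2) shows that each score equals $w(\theta)+t\,e_a(\theta(a))+o(t)$. Consider the states that (ii) declares negligible. By (F1) and (F3):

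- one from an earlier step trails the $a$-state of rung $j-1$ by a positive multiple of $t$;
- one from rung $j$, or a switch at step $j$ to $a$, trails the $a$-state of rung $j$ by a positive multiple of $t$;
- one from a gate at step $j$ with another leader trails the average score of these two $a$-states by at least $\kappa t-o(t)$.

Since $t\ge\sqrt T$, this proves (ii).

Let $\nu=g-\mu(a)\in[1,2]$. We have $e_a(c_j)-e_a(c_{j-1})=d\nu$, and $e_a(g)$ exceeds the average of these two values by $d^2/8$. Up to $o(t)$, the $a$-state of rung $j$ therefore leads that of rung $j-1$ by $d(\nu t-T)$. So does a switch at step $j$ to another action. Up to $o(t)$, each gate state leads the better of the two $a$-states by

$$\Delta_t=\frac{d^2}8\Big(t-\frac T{g-y}\Big)-\frac d2\,|\nu t-T| ,$$

and $\sigma^2\log(\lambda_t/(1-\lambda_t))=\Delta_t+o(t)$.

For $t\le T/4$, both $d(\nu t-T)$ and $\Delta_t$ are at most $-dT/8$, which gives (iii). For $t\ge2T$ we have $\Delta_t\le-dt/8$. Since $1\le g-y\le3$, at all dates

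$$\Delta_t\le\frac{d^2t}8\Big(1-\frac\nu{g-y}\Big),$$

which is at most $-d^2\delta t/24$ if $\mu(a)\le y-\delta$. If $\mu(a)\ge y+\delta$ and $t=T/\nu+O(1)$, then $\Delta_t\ge d^2\delta T/48-O(1)$. This proves (iv). □

We always choose $T_j$ as in Lemma 4, with $\tau_j>2T_{j-1}+1$, with $\varepsilon_j\le\varepsilon_{j-1}/2$, and with $z$ nondecreasing in $j$. By (i) at date zero, the prior can be normalized. Also by (i), all later steps together have probability at most $\varepsilon_j$ during window $j$.

Take $\varepsilon_j$ small, and suppose that $Z\le z$ and that $a$ leads within $\bar B$ at the start of window $j$. Induction over dates gives two consequences.

- **(C1)** If step $j$ has no gate with leader $a$, and steps $j-1$ and $j$ have no switch to another action, then only $a$ is used in window $j$. This follows from Lemmas 4(ii) and 1(ii).
- **(C2)** Suppose that step $j$ has a gate with leader $a$, step $j-1$ has no switch, $\bar B$ is at least the cap, and $c_{j-1}$ and $\varepsilon_j$ are small relative to the tolerance. Then window $j$, if bounded, executes the instruction, and $a$ continues to lead within $\bar B$. Here (E1) follows from Lemmas 4(ii) and 1(i), and (E2) and (E3) follow from Lemma 4(iv).

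The next lemma applies even when there is no leader. Let $N^{(2)}$ be the second largest count.

**Lemma 5.** *Suppose that step $J\ge3$ has a switch to $b$ and step $J-1$ has no switch. For each $\varepsilon'>0$ there is $Q$, depending only on $P$, $z$ and $\varepsilon'$, such that the following holds for large $T_J$. Suppose that $Z\le z$, $t\ge T_J/4$, $N^{(2)}\ge Q$, and either*

$$t\ge2T_J\qquad\text{or}\qquad N^{(2)}\ge2c_{J-1}T_J/\kappa .$$

*Then the states of earlier steps and the $a$-states of rung $J$ with $a\ne b$ have total probability at most $\varepsilon'$.*

*Proof.* We compare each state with the switch. An $a$-state of rung $J$ with $a\ne b$ agrees with it at $a$ and is far elsewhere. By (F1) and (4.3), it trails by at least $\kappa N^{(2)}/2-P-C$, where $C$ depends only on $z$. This determines $Q$.

A state from an earlier step has a weight advantage of at most $c_{J-1}T_J+O(1)$. If it is not on rung $J-1$, each of its coordinates is far or at least $10c_{J-1}$. It then fits worse by at least $9c_{J-1}$ at every action, and trails by at least $5c_{J-1}t-o(t)$.

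A state on rung $J-1$ has a likelihood deficit of at least $\max\{0.9\,c_{J-1}t,\ \kappa N^{(2)}\}-o(t)$. Under either displayed condition it trails by at least $0.4\,c_{J-1}t-o(t)$. □

### A.4 Changing the Leader

A *round* is a finite block of steps. Its dates are the windows of those steps.

**Lemma 6.** *Take any finite initial sequence of steps whose last step has no switch. Fix $z$, $B$, $\varepsilon\in(0,1)$, an action $b$, and disjoint closed sets $\Omega^0,\Omega^1$. We can append a round, whose last step has no switch, and choose $B^+$ so that the following hold on $Z\le z$ outside an event of probability $\varepsilon$, for every environment and optimal strategy, whatever steps follow.*

*i) Throughout the last window, some action $a^+$ leads within $B^+$ and has frequency at least $1-\varepsilon$.*

*ii) Suppose that $a$ leads within $B$ at the start of the round. Then $a^+\in\{a,b\}$, with $a^+=a$ if $\omega\in\Omega^0$ and $a^+=b$ if $\omega\in\Omega^1$. Every action outside $\{a,a^+\}$ has frequency at most $\varepsilon$ throughout the round.*

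*Proof.* We make the choices in the following order.

1. For each possible leader, take the test of $(\Omega^0,\Omega^1)$ from Lemma 3, followed by an amplifier for all side actions. Give each error probability $\varepsilon/(2K)$. Let $B_1$ be a bound supplied by all the tests, and $B_2$ a bound supplied by Lemma 2 for initial bound $KB_1$. Give the tests target $B_2+1$. The target $Q$ of the final amplifiers is left open.
2. Allot two steps to each instruction of these $K$ programs, in order, with the gate at the second step. Then add a step $J$ with a switch to $b$, and a step $J+1$ that consists of its rung alone. Choose the levels small enough for (C2), and so that $16c_{J-1}/\kappa\le\varepsilon$. Neither the number of steps nor the tolerances depend on $Q$.
3. Choose $P$ so that, whenever some $a\ne b$ leads within $B_2$, the odds of the switch against the $a$-state of rung $J$ are at most $q/2$. This is possible by (4.3).
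4. Take $Q>B_2$ from Lemma 5, with $\varepsilon'$ and $\varepsilon_J$ small enough for Lemma 1(ii) with margin $c_J/2$. Action $b$ is best by this margin at the switch and at the $b$-state. So $b$ is used at every date of window $J$ at which the conditions of Lemma 5 hold.
5. Let $\bar B$ exceed $B$, $Q$ and all the caps. Choose the times up to $T_J$ in turn, using the bound $\bar B$ and requiring $\tau_j\ge K\bar B/\varepsilon$. Put $B^+=\lceil2T_J\rceil$, and choose $T_{J+1}$ in the same way with the bound $B^+$.

If no action leads within $\bar B$ at the start, then $N^{(2)}\ge Q$ already. Otherwise let $a$ lead within $\bar B$. Its own count is at least $Q$. By (C1) and (C2), its program is executed, and only $a$ is used at the other dates before window $J$. By Lemma 2, outside the error event one of two cases holds at the start of window $J$:

- **(A)** $a$ leads within $B_2$;
- **(B)** $N^{(2)}\ge Q$.

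Under the hypothesis of (ii), case (A) holds on $\Omega^0$ and case (B) holds on $\Omega^1$.

In case (A), Lemma 4(ii) and the choice of $P$ show that only $a$ is used in windows $J$ and $J+1$. Take $a^+=a$. In case (B), only $b$ is used from date $2T_J$ to the end of window $J$. It then leads within $B^+$, and by (C1) it is the only action used in window $J+1$. Take $a^+=b$.

The frequency bounds follow from the lower bounds on the $\tau_j$, except in window $J$ in case (B). There, if $a=b$, (C1) applies. If $a\ne b$, Lemma 4(iii) shows that only $a$ is used until date $T_J/4$, when its count exceeds $T_J/8\ge2c_{J-1}T_J/\kappa$. If a third action later reaches the count $2c_{J-1}T_J/\kappa$, Lemma 5 applies for the rest of the window. The frequency of that action from date $T_J/4$ onward is therefore at most $8c_{J-1}/\kappa+4(\bar B+1)/T_J$, which is at most $\varepsilon$ for large $T_J$. □

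### A.5 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Choose $z$ with $\mathbb P(Z>z)\le\varepsilon/2$. Start from rung 1 and append $K+2$ rounds, each with error probability $\varepsilon/(2K+4)$. Each round after the first takes as its $B$ the $B^+$ of the previous round.

The first round is arbitrary, and serves to produce a leader. Next comes one round for each $a$, with a switch to $a$, $\Omega^1=\Omega_a$ and $\Omega^0=\bigcup_{a'\ne a}\Omega_{a'}$. If $\omega\in\Omega_a$, then $a$ leads after these rounds.

The last round has $\Omega^1=\Omega_\infty$ and $\Omega^0=\bigcup_a\Omega_a$, and is modified in two ways. It ends at step $J$, and that step has two switches, to distinct actions $b$ and $b'$. Enlarge $P$ so that the bound in choice 3 holds for both switches together, and take $\varepsilon'$ small relative to $c_J$.

If $\omega\in\Omega_a$, case (A) holds and $a$ is used forever. By the law of large numbers, the posterior concentrates on the states with $\theta(a)=c_J$. The odds among these states no longer change, so beliefs converge.

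If $\omega\in\Omega_\infty$, case (B) holds. Apply Lemma 5 to each switch. From date $2T_J$ on, the two switches have total probability at least $1-2\varepsilon'$. Any belief on them has value at least $5c_J/4$, and every action other than $b$ and $b'$ pays $c_J$ in both. By Lemma 1(iii), only $b$ and $b'$ are used.

Let $R_t$ be the score of the switch to $b$ minus that of the switch to $b'$. By Lemma 1(ii), $b$ is used when $R_t$ is large and $b'$ is used when $-R_t$ is large. If only $b$ were used from some date on, (F3) would give $R_t\to-\infty$, a contradiction. The same holds for $b'$. So both actions are used infinitely often, and $R_t$ tends to neither $+\infty$ nor $-\infty$. Its increments at successive uses of $b$ are independent copies of a nondegenerate normal variable, so almost surely it has no finite limit either. Hence beliefs do not converge. □

**Proof of Theorem 2.** *Sufficiency.* Write $E_a=\bigcap_nU_{a,n}$, with the open sets $U_{a,n}$ decreasing in $n$. Let $\rho_{a,n}(\omega)$ be the minimum of one and the distance from $\omega$ to $\Omega\setminus U_{a,n}$. For each integer $k\ge0$ define the disjoint closed sets

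$$\Omega^1_{a,n,k}=\{2^{-k-1}\le\rho_{a,n}\le2^{-k}\},\qquad \Omega^0_{a,n,k}=\{\rho_{a,n}\le2^{-k-2}\}\cup\{\rho_{a,n}\ge2^{-k+1}\}.$$

If $\omega\in E_a$, then $\omega\in\Omega^1_{a,n,k}$ for infinitely many $(n,k)$. If $\omega\notin E_a$, then $\rho_{a,n}(\omega)=0$ for all large $n$, so $\omega\in\Omega^0_{a,n,k}$ for all but finitely many $(n,k)$.

Enumerate the triples $(a,n,k)$. Starting from rung 1, append for the $i$th triple a round with a switch to $a$, this pair of sets, $z=i$, and $\varepsilon=2^{-i}$. As before, each round inherits its $B$ from the previous one. Since $Z<\infty$, the Borel-Cantelli lemma shows that almost surely the conclusions of Lemma 6 hold for all large $i$. Part (i) for one round supplies the hypothesis of part (ii) for the next.

If $\omega\in E_a$, infinitely many rounds end with leader $a$, so $\limsup_t f_t(a)=1$. If $\omega\notin E_a$, no late round passes the lead to $a$ from another action. Since the sets cover $\Omega$, some other action leads infinitely often. So $a$ is eventually never the leader, and Lemma 6(ii) gives $f_t(a)\to0$.

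*Necessity.* The sets cover $\Omega$ because frequencies sum to one. To show that they are $G_\delta$, we use compactness of the set of strategies.

Represent a strategy by the functions $s_t(a_0,\dots,a_t;\pi_0,\dots,\pi_{t-1})$ that give the product of its choice probabilities along a history. These functions are characterized by $s_t\ge0$ and $\sum_{a_t}s_t=s_{t-1}$ almost everywhere, with $s_{-1}=1$. They form a compact metrizable set $\Sigma$ in the product of the weak* topologies of the spaces $L^\infty$.

The probability of a finite sequence of actions is the integral of $s_t$ against a Gaussian density that is $L^1$-continuous in $\mu$. It is therefore jointly continuous in $(\mu,s)$.

A strategy is optimal if and only if, for each $t$, the subjective expectation of $v(p_t)-v(p_t,a_t)$ is zero. This expectation integrates $s_t$ against a function of the history that does not depend on $s$. The function is $L^1$-continuous in $\beta$ by dominated convergence, because the loss is continuous in $\beta$ and at most $2\int\|\theta\|_\infty\,dp_t$. Hence

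$$\Gamma=\{(\mu,\beta,s)\in\Omega\times\Sigma: s\text{ is optimal at }\beta\}$$

is compact. For each $T$, the subset $\Gamma_T$ on which

$$\mathbb E_{\mu,s}\Big[\max_{T\le t\le T'}f_t(a)\Big]\le\frac12\quad\text{for all }T'\ge T$$

is also compact. By (5.1), $\Omega\setminus E_a$ is the union over $T$ of the projections of $\Gamma_T$. It is therefore $F_\sigma$. □

### A.6 Proof of Proposition 1

Fix $\beta$ and an optimal strategy, and work first under the subjective measure. Let $m_t$ be the posterior mean of $\theta$. The Bellman equation gives

$$(1-\beta)\big(v(p_t)-m_t(a_t)\big)=\beta\big(\mathbb E_t[v(p_{t+1})]-v(p_t)\big).$$

Take expectations and sum over $t$. Since $v(p_t)\ge\max_am_t(a)$, the series $\sum_t(\max_am_t(a)-m_t(a_t))$ is almost surely finite.

The martingale $m_t$ converges to some $m_\infty$, and every action used infinitely often maximizes $m_\infty$. For such an action the observations reveal $\theta(a)$, so $m_\infty(a)=\theta(a)$. If the coordinates of $\theta$ are distinct, there is only one such action. Hence for Lebesgue almost every $\theta$ in the cube, when $\theta$ is true the agent almost surely uses one action from some date on. That action is $\varphi(\theta,\beta)$.

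Fix such a $\theta$, and let $a=\varphi(\theta,\beta)$. For some $t$, with positive probability only $a$ is used from date $t$ on. The same is true under any $\mu$ with $\mu(a)=\theta(a)$. Indeed, the laws of the first $t$ periods are equivalent, and the conditional probability of using $a$ forever is the same. So $\varphi(\mu,\beta)=a$.

If another such state $\theta'$ had $a'=\varphi(\theta',\beta)\ne a$, any $\mu$ in the cube with $\mu(a)=\theta(a)$ and $\mu(a')=\theta'(a')$ would give a contradiction. □
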